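# Implicit Graduated Optimization without Smoothing on Rastrigin's Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graduated optimization attributes the benefit of a decaying learning rate to the smoothing effect of gradient noise. This paper asks whether the actual iterates of stochastic gradient descent (SGD) reach the global minimum of Rastrigin's function, the example offered for that theory, and whether smoothing is what takes them there. We prove that they reach it, by a different mechanism. In dimension $D$, SGD with polynomial decay finds an $\epsilon$-optimal point in $\mathcal O(\log(D/\epsilon))$ iterations, with noise too small to smooth away any local minimum. The previous guarantee for learning rate decay was polynomial in $D/\epsilon$. We also locate a sharp threshold $\eta^\star\approx0.01118$ for the peak learning rate. Below it, every schedule of learning rates and Gaussian noise levels needs $D^{\Omega(1)}$ iterations, while above it polylogarithmically many suffice. Finally, we show that the cost of polynomial decay is polynomial in the height of the barriers.

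## Introduction

Graduated optimization (Blake and Zisserman 1987; Hazan, Levy, and Shalev-Shwartz 2016) minimizes a multimodal function $f$ by following its averages $\hat f_\delta(\boldsymbol x)=\mathbb E[f(\boldsymbol x-\delta\boldsymbol u)]$ as $\delta$ decreases, where $\boldsymbol u$ is uniform on the unit ball. Kleinberg, Li, and Yuan (2018) observed that the noise of SGD produces a similar averaging. Sato and Iiduka (2023, 2025) developed this into *implicit* graduated optimization, in which $\delta$ is lowered through the learning rate, batch size, and momentum.

Sato and Iiduka (2025) advocate polynomial decay and give Rastrigin's function as an example of the "new $\sigma$-nice" functions to which their theory applies. This leaves open what SGD does on that function. Their analysis concerns descent on $\hat f_\delta$, which is linked to SGD only in expectation, and their verification of niceness concerns a neighborhood of radius about $0.25$ of the solution. Their benchmark experiment, which uses explicit smoothing, decays the learning rate together with $\delta$ and so does not separate the two effects.

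The closest guarantee for the actual iterates is due to Ozgul et al. (2026). Under a spectral-transfer assumption, they show that SGD with unit Gaussian noise and a decaying learning rate optimizes block-separable functions in $\mathrm{poly}(D/\epsilon)$ iterations. Their class is much broader than ours, and their mechanism is simulated annealing. Mohtashami, Jaggi, and Stich (2023) show that large steps can escape local minima that are sharper than the global one, and give an example in which noise cannot replace them. In Rastrigin's function, however, the global minimum is the sharpest. Kong and Tao (2020) show that large steps on multiscale functions produce chaos with Gibbs-like statistics.

Passing slowly from chaotic to convergent dynamics is an old heuristic, known as chaotic annealing (Chen and Aihara 1995; Zhou and Chen 1997). Wang and Smith (1998) implement it by reducing an Euler step, and Tokuda, Nagashima, and Aihara (1997) explain it through crises of attractors. The onset of jumps between the cells of a periodic map was studied by Geisel and Nierwetberg (1982). We use this picture, and to our knowledge give its first iteration bounds for global optimization in high dimension.

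### Contributions

**1. Logarithmic iteration complexity.** On the standard Rastrigin function, every continuous schedule that decays to zero from a value in $[0.013,0.2]$ succeeds from every point of the usual search range. With sufficiently small noise of size $s$, the number of iterations is $\mathcal O(\log(D/s))$ (Theorem 1).

**2. A sharp threshold for the learning rate.** The best complexity over all schedules drops from $D^{\Omega(1)}$ to $\mathcal O(\log D\log\log D)$ when the permitted learning rate crosses $\eta^\star\approx4.43/L_g$, where $L_g$ is the smoothness constant (Theorem 2).

**3. Polynomial dependence on the barrier height.** For every sufficiently large cosine amplitude $A$, polynomial decay reaches the strongly convex region around the solution in $A^{\mathcal O(1)}\log D$ iterations. The guarantee tolerates small nonseparable perturbations (Theorem 3).

## Preliminaries

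**Notation.** For $A\ge10$, let
$$f_A(\boldsymbol x):=\|\boldsymbol x\|^2+A\sum_{i=1}^D(1-\cos2\pi x_i).$$
Rastrigin's function is $f:=f_{10}$. It has $63^D$ local minimizers, $L_g=2+40\pi^2$, and the usual search range $Q:=[-5.12,5.12]^D$. SGD is the iteration
$$\boldsymbol x_{t+1}:=\boldsymbol x_t-\eta_t\bigl(\nabla f_A(\boldsymbol x_t)+\boldsymbol\omega_t\bigr)\qquad(0\le t<T).$$
Lebesgue measure is written $|\cdot|$. Positive constants $c,C$ may change from line to line and never depend on $D$ or $T$.

Fix a coordinate $i$, and put $\alpha:=1/(2\pi^2A)$, $y_t:=2\pi x_{t,i}$, $\mu_t:=4\pi^2A\eta_t$, and $\xi_t:=\pi\alpha\,\omega_{t,i}$. Then
$$y_{t+1}=F_{\mu_t}(y_t)-\mu_t\xi_t,\qquad F_\mu(y):=y-\mu h(y),\qquad h(y):=\sin y+\alpha y.\tag{1}$$
We call $\mu_t$ the *rate*.

**Definition 1 (Barriers and wells).** For $k\ge0$ with $(2k+\frac32)\pi\alpha<1$, the *barrier* $m_k=(2k+1)\pi+\phi_k$ is the zero of $h$ with $\phi_k\in(0,\pi/2)$. For $k\ge1$, the $k$-th *well* is $[m_{k-1},m_k]$.

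On $[(2k+1)\pi,(2k+\frac32)\pi]$, the function $h$ is convex and goes from positive to negative. Hence $m_k$ is unique, $h'(m_k)<0$, and $h>0$ on $(2\pi k,m_k)$. Since $\sin\phi_k=\alpha m_k$, the $\phi_k$ increase and satisfy $\phi_k>(2k+1)\pi\alpha$. For $A=10$, the barriers are $m_0,\dots,m_{30}$.

For $\mu\in[2,1/\alpha)$, set
$$a:=1-\alpha\mu,\qquad d:=2\pi\alpha\mu,\qquad\theta:=\arccos(a/\mu),\qquad V:=\mu\sin\theta-a\theta.$$
In the *local coordinate* $z=y-2\pi k$, the $k$-th well is $[-\pi+\phi_{k-1},\pi+\phi_k]$, and $F_\mu$ becomes
$$G(z)=az-\mu\sin z-kd.\tag{2}$$
The ends of the well are repelling fixed points. Its critical points are a local maximum at $-\theta$ and a local minimum at $\theta$, with values
$$v_k(\mu):=V-kd,\qquad w_k(\mu):=-V-kd.$$
Since $F_\mu(y+2\pi)=F_\mu(y)+2\pi a$ with $a>0$,
$$\min_{y\ge m_{k-1}}F_\mu(y)=\min\{m_{k-1},\,2\pi k+w_k\}.\tag{3}$$

### Assumptions and Lemmas

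Each theorem uses one of the following noise models.

**(A1)** The $\boldsymbol\omega_t$ are independent, and each coordinate of each $\boldsymbol\omega_t$ has a density bounded by $B$.

**(A2)** The $\boldsymbol\omega_t\sim\mathcal N(\boldsymbol0,s_t^2I)$ are independent, with deterministic $s_t\ge0$.

**(A3)** $\boldsymbol\omega_t=\boldsymbol u_t+\boldsymbol e_t$, where the $\boldsymbol u_t$ are independent and uniform on $[-s,s]^D$, and $\boldsymbol e_t$ is any function of the past with $\|\boldsymbol e_t\|_\infty\le s/(2\mu_0)$.

**Lemma 1 (Trapping).** *Let $\mu\in[2,1/\alpha)$ and $r\in(2\pi k,m_k)$, and suppose that*
$$\Delta:=\min\{\mu h(r),\ r-2\pi k-v_k(\mu)\}>0.$$
*For all $\mu'\in[0,\mu]$ and $|\xi|\le\Delta/\mu$, the map $y\mapsto F_{\mu'}(y)-\mu'\xi$ sends each of $(-\infty,r]$ and $[-r,\infty)$ into itself.*

*Proof.* The local maxima of $F_\mu$ below $r$ are $2\pi j-\theta$ with $j\le k$, and their values increase with $j$. So $F_\mu\le\max\{F_\mu(r),2\pi k+v_k\}=r-\Delta$ on $(-\infty,r]$, which settles $\mu'=\mu$. For smaller $\mu'$, the image of $y$ lies between $y$ and $F_\mu(y)-\mu\xi$. The second half-line follows because $h$ is odd. ∎

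**Lemma 2 (Last phase).** *Let $r\in(0,m_0)$ and $\varrho:=h(r)/r$. If $|y_t|\le r$, $\mu_t\le\frac12$, and $|\xi_t|\le\bar\xi$ for $t_0\le t<T$, then*
$$|y_T|\le\bar\xi/\varrho+4\exp\Bigl(-\varrho\sum_{t_0\le t<T}\mu_t\Bigr).$$

*Proof.* We have $m_0<4$, and $h(y)/y$ is even and decreasing on $(0,4]$. Thus $h(y)/y\in[\varrho,2]$ for $0<|y|\le r$, and $|y_{t+1}|-\bar\xi/\varrho\le(1-\varrho\mu_t)(|y_t|-\bar\xi/\varrho)$. ∎

## Implicit Graduated Optimization without Smoothing

Because of the quadratic term, a barrier can be jumped inward at a smaller rate than outward. As the rate decays, the barriers therefore become one-way, starting with the outermost. The resulting nested invariant intervals play the role of the shrinking neighborhoods in graduated optimization.

An open exit is not enough, since a well may still contain an attracting cycle. The following condition excludes this.

**Definition 2 (Draining rate).** A rate $\lambda\in[2,1/\alpha)$ *drains* the $k$-th well if

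(i) $v_{k-1}(\lambda)<\pi+\phi_{k-1}$, and

(ii) some iterate of $-\theta$ under (2), with $\mu=\lambda$, is less than $-\pi+\phi_{k-1}$.

Both conditions are open in $\lambda$. The next two lemmas are proved in Appendix A.

**Lemma 3.** *For $A=10$, there are rates $\lambda_1\le\dots\le\lambda_{30}$, with $\lambda_1=4.42$ and $\lambda_5=5.13$, such that $\lambda_k$ drains the $k$-th well.*

**Lemma 4.** *Let $\lambda$ drain the $k$-th well. Take $r\in(m_{k-1}-1,m_{k-1})$ such that Lemma 1 applies to $(\lambda,r)$, and put $X:=[r,m_k]$. There are $\rho_0,c,C>0$ with the following property. For any deterministic sequences with $|\mu_t-\lambda|\le\rho_0$ and $|\xi_t|\le\rho_0$, the set $S_n$ of initial points for which (1) gives $y_0,\dots,y_n\in X$ satisfies $|S_n|\le Ce^{-cn}$.*

They lead to the main theorem, whose proof is in Appendix B.

**Theorem 1 (Convergence of SGD with a decaying learning rate).** *Let $A=10$ and $\eta_t=\psi(t/T)$, where $\psi$ is continuous and nonincreasing on $[0,1]$, with $\psi(0)\in[0.013,0.2]$ and $\psi(1)=0$. There are $\bar s,c,C>0$, depending only on $\psi$, such that under (A1), for all $\boldsymbol x_0\in Q$ and $s\in(0,\bar s]$,*
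$$\mathbb P\bigl(\|\boldsymbol x_T\|_\infty>C(e^{-cT}+s)\bigr)\le CBDe^{-cT}+\mathbb P\Bigl(\max_{t<T}\|\boldsymbol\omega_t\|_\infty>s\Bigr).$$

The theorem covers polynomial decay $\eta_t=0.1(1-t/T)^p$ for every $p>0$, and also cosine annealing.

For example, let $\boldsymbol\omega_t$ be uniform on the ball of radius $s$. Then $B\le\sqrt D/s$ and the last term vanishes. Since $f(\boldsymbol x)\le CD\|\boldsymbol x\|_\infty^2$, choosing $s=c\sqrt{\epsilon/D}$ for $\epsilon\in(0,1]$ gives $f(\boldsymbol x_T)\le\epsilon$ with probability $1-\zeta$ after
$$T=\mathcal O\Bigl(\log\frac{D}{\epsilon\zeta}\Bigr)$$
iterations. This noise is rotation invariant, so the result also holds when $f$ and $Q$ undergo an unknown rotation and shift.

**Remark 1.** Smoothing cannot explain this convergence. Up to an additive constant, $\hat f_\delta$ is Rastrigin's function with amplitude $10\,\mathbb E\cos(2\pi\delta u_1)$. For $\delta=\eta_ts$ with $s$ small, it still has $63^D$ local minimizers. The proof uses the noise only to avoid sets of exponentially small measure.

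**Remark 2.** With a uniformly random start in $Q$, the noise can be removed altogether. Run exact gradient descent at the rates $5.13,\ 4.8,\ 4.6,\ 4.42,\ 0.5$ in turn. The first four drain wells 5 through 1 (Table 1). By Lemma 4, the points that never leave a drained well form a null set, and preimages of null sets under nonconstant analytic maps are null. Sufficiently long stages therefore give any accuracy with any probability below one. We claim no bound on the stage lengths in this case.

## Dependence on the Learning Rate and Barrier Height

**The critical learning rate.** For $A=10$, define
$$\frac1{\mu^\star}:=\sup_{y>m_0}\frac{h(y)}{y-m_0},\qquad\eta^\star:=\frac{\mu^\star}{40\pi^2}.$$
An exact gradient step can cross $m_0$ inward if and only if $\mu>\mu^\star$. By (3), this means $V+d>\pi-\phi_0\approx3.1256$. We have $V+d\approx3.1235$ at $\mu=4.41$ and $V+d\approx3.1336$ at $\mu=4.42$. Hence $\mu^\star\in(4.41,4.42)$, and $\eta^\star\approx0.01118$.

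Let $\boldsymbol x_0$ be uniform on $Q$ and independent of the noise, and assume (A2). Let $T^\star(D,\bar\eta)$ be the least $T$ for which some deterministic sequences $\eta_t\in[0,\bar\eta]$ and $s_t\ge0$ achieve
$$\mathbb P\Bigl(\min_{t\le T}f(\boldsymbol x_t)\le\tfrac12\Bigr)\ge\tfrac12.$$
These sequences may depend on $D$ and need not be monotone. Varying $s_t$ models an arbitrary batch size schedule.

**Theorem 2 (Sharp threshold).** *As $D\to\infty$:*

*(i) If $0<\bar\eta<\eta^\star$, then $T^\star(D,\bar\eta)\ge D^c$ for some $c=c(\bar\eta)>0$.*

*(ii) If $\bar\eta>\eta^\star$, then $T^\star(D,\bar\eta)=\mathcal O(\log D\log\log D)$.*

The proof is in Appendix C. Part (i) covers the whole classical range $\eta_t<2/L_g$. It parallels the polynomial lower bounds on the failure probability of finite-state annealing (Catoni 1992). Part (ii) uses a cyclic schedule. For $\bar\eta\ge0.013$, Theorem 1 gives $\mathcal O(\log D)$ with a monotone one.

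**High barriers.** Lemma 3 is a finite computation for $A=10$. The next theorem needs no such computation. Its proof is in Appendix D.

**Theorem 3 (Polynomial dependence on the amplitude).** *Fix $p>0$, $\mu_0\ge5$, and a sufficiently small $s>0$, depending on $\mu_0$. There are $A_0$ and $C$, depending only on $p,\mu_0,s$, such that the following holds. Let $A\ge A_0$, assume (A3), and set*
$$\eta_t=\frac{\mu_0}{4\pi^2A}(1-t/T)^p.$$
*If $\boldsymbol x_0\in Q$, $\zeta\in(0,\frac12)$, and $T\ge A^C\log(D/\zeta)$, then $\|\boldsymbol x_T\|_\infty\le\frac14$ with probability at least $1-\zeta$.*

On this cube, $f_A$ is $2$-strongly convex. For comparison, the Arrhenius time for thermal noise to cross a barrier at a fixed temperature is exponential in $A$. The term $\boldsymbol e_t$ in (A3) may be the gradient of an arbitrary nonseparable perturbation, provided that it obeys the stated bound.

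## Conclusion

On Rastrigin's function, SGD with polynomial decay reaches the global minimum in a number of iterations logarithmic in the dimension. The analysis has two consequences for implicit graduated optimization:

- The learning rate can act as the scale parameter by itself, even when the smoothed functions retain every local minimum.
- The peak learning rate separates polynomial from polylogarithmic complexity. No schedule of Gaussian noise compensates for a peak below $\eta^\star$, whereas in Theorem 1 the shape of the decay affects only the constants.

We have not optimized the constants or exponents, and we make no claim about neural networks. General multimodal functions and momentum factors such as $0.9$ remain open.

## A. Proofs of Lemmas 3 and 4

### Proof of Lemma 3

Here $a=1-\lambda/(20\pi^2)$ and $d=\lambda/(10\pi)$. Table 1 lists the orbit $z_1=v_k$, $z_{j+1}=G(z_j)$, obtained by direct evaluation of (2) and rounded for display.

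| $k$ | $\lambda_k$ | $V$ | $z_1,z_2,\dots$ |
|---|---|---|---|
| 1 | 4.42 | 2.992937 | 2.8522, 1.3865, −3.1304 |
| 2 | 4.6 | 3.169893 | 2.877, 1.314, −3.459 |
| 3 | 4.8 | 3.366909 | 2.909, 1.271, −3.804 |
| 4 | 5.13 | 3.692773 | 3.040, 1.785, −3.927 |
| 5 | 5.13 | 3.692773 | 2.876, 0.640, −3.257 |
| 6 | 5.13 | 3.692773 | 2.713, −0.469, 0.883, −4.083 |
| 7 | 5.13 | 3.692773 | 2.550, −1.522, 2.499, −1.785, 2.131, −3.414 |
| 8 | 5.13 | 3.692773 | 2.386, −2.498, −0.661, 1.200, −4.919 |
| 9 | 5.13 | 3.692773 | 2.223, −3.381 |
| 10–22 | 5.13 | 3.692773 | $z_1$ decreases from 2.060 to 0.100 |
| 23–27 | 12 | 10.56147 | $z_1$ decreases from 1.776 to 0.248 |
| 28–30 | 30 | 28.67992 | $z_1$ decreases from 1.942 to 0.032 |

*Table 1: Draining rates for Rastrigin's function.*

For condition (i), $v_{k-1}=z_1+d<\pi$ in every row except $k=4$. There, $v_3<3.21<\pi+7\pi\alpha<\pi+\phi_3$.

For condition (ii) with $k=1$, we have $z_3<-3.13<-\pi+\pi\alpha\approx-3.1257$. For $2\le k\le9$, the last entry is below $-\pi$. For $k\ge10$, we have $z_1\in[0,2.1]$, and on this interval $2z\le5\sin z$ by concavity. Using $kd=V-z_1$,
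$$z_2=(1+a)z_1-\lambda_k\sin z_1-V\le-V<-\pi.\qquad∎$$

### Proof of Lemma 4

We use two theorems about a self-map $F$ of a compact interval (see de Melo and van Strien 1993, Sections II.6 and III.5).

- **Singer (1978).** If $F$ is $C^3$ with negative Schwarzian derivative away from its critical points, then every periodic orbit whose multiplier has modulus at most one attracts a critical point or an endpoint.
- **Mañé (1985).** Let $F$ be $C^2$, and let $\Lambda$ be a compact forward invariant set without critical points, all of whose periodic orbits have multipliers of modulus greater than one. Then $|(F^n)'|$ grows exponentially, uniformly on $\Lambda$.

*Step 1: the surviving set is expanding.* Write $F=F_\lambda$, and let $\Lambda$ be the compact set of points whose $F$-orbits stay in $X$. Since $v_k<v_{k-1}<\pi+\phi_k$, Lemma 1 with radii tending to $m_k$ shows that $F$ maps $[-m_k,m_k]$ into itself. Its Schwarzian derivative is
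$$\frac{F'''}{F'}-\frac32\Bigl(\frac{F''}{F'}\Bigr)^2=\frac{\cos\theta\cos y-1-\frac12\sin^2y}{(\cos\theta-\cos y)^2}<0.$$

We have $h>0$ on $[r,m_{k-1})$, and $[-r,\infty)$ is invariant. So an orbit from $X$ that falls below $m_{k-1}$ eventually enters $(-r,r)$ and stays there. In particular, $\Lambda\subset[m_{k-1},m_k]$.

By Definition 2(ii), this happens to $2\pi k-\theta$. By (3), it then also happens to $2\pi k+\theta$. By oddness, every critical point in $[-m_k,m_k]$ ends up in $(-r,r)$. The endpoints $\pm m_k$ are repelling fixed points.

Singer's theorem now shows that all periodic orbits in $\Lambda$ have multipliers of modulus greater than one. Mañé's theorem gives $n_0$ with $|(F^{n_0})'|\ge4$ on $\Lambda$. Consequently $\Lambda$ contains no interval, since the images of one would grow without bound.

*Step 2: choice of constants.* Choose $\rho>0$ such that $|(F^{n_0})'|\ge3$ on the closed $2\rho$-neighborhood $U$ of $\Lambda$. As $\Lambda$ is compact and nowhere dense, there is $\rho'\in(0,\rho)$ such that every interval of length $\rho$ contains an interval of length $\rho'$ at distance at least $\rho'$ from $\Lambda$.

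By compactness, all points at distance at least $\rho'$ from $\Lambda$ are outside $X$ at some time up to a fixed $n_1$. Let $\Phi_t:=F_{\mu_t}-\mu_t\xi_t$. Since $X$ is closed, for small $\rho_0$ the following hold from any starting time:

(a) A point that stays in $X$ for $n_1$ steps of the maps $\Phi_t$ is at distance less than $\rho'$ from $\Lambda$.

(b) On $U$, we have $|\Phi_t'|\ge c$, and each composition of $n_0$ consecutive maps has derivative of modulus at least $2$.

*Step 3: $S_n$ has gaps at every scale.* We may assume $n\ge n_1$. Let $l:=\lfloor(n-n_1)/n_0\rfloor$, and let $J$ be an interval that meets $S_n$, with $2^{-l}\rho\le|J|\le\rho$. Let $J_t$ be its image at time $t$, and let $j$ be the first time with $|J_j|\ge\rho$.

For $t<j$ with $t\le n-n_1$, (a) gives $J_t\subset U$, and (b) gives $|J_{t+n_0}|\ge2|J_t|$. Hence $j\le ln_0\le n-n_1$ and $\sum_{t<j}|J_t|\le2n_0\rho$. Since $|\Phi_t''/\Phi_t'|\le C$ on $U$, the map $J\to J_j$ is a diffeomorphism whose derivative varies by a factor of at most $e^{2Cn_0\rho}$. This is the usual bounded distortion estimate.

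We have $|J_j|\le C\rho$. By (a), $J_j$ contains an interval of length $\rho'$ none of whose points survives $n_1$ further steps. Pulling it back, we find a fixed integer $N\ge2$ such that one of the $N$ equal parts of $J$ misses $S_n$.

Cover $X$ by intervals of length $\rho$, and repeatedly subdivide those that meet $S_n$. This gives
$$|S_n|\le C(1-1/N)^{\lfloor l/\log_2N\rfloor}\le Ce^{-cn}.\qquad∎$$

## B. Proof of Theorem 1

We have $5.13<\mu_0<79$. Let $K\ge5$ be the least index with $v_K(\mu_0)<\pi+\phi_K$. Then $K\le30$, because
$$v_{30}(\mu_0)\le\mu_0(1-3/\pi)<3.6<\pi+61\pi\alpha.$$

We claim that $\lambda_K<\mu_0$. This is clear for $K=5$. If $K>5$ and $\mu_0\le\lambda_K$, then Definition 2(i) and Lemma 1 give $v_{K-1}(\mu_0)<\pi+\phi_{K-1}$, contradicting the choice of $K$. Since draining is an open condition, we may perturb the rates so that
$$4<\lambda_1<\dots<\lambda_K<\mu_0.$$

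Choose $r_k<m_k$ so close to $m_k$ that Lemma 1 applies to $(\mu_0,r_K)$ and to each $(\lambda_k,r_{k-1})$. Put $I_k:=[-r_k,r_k]$, where we may assume $I_K\supset[-11\pi,11\pi]$. Choose $\rho_0\in(0,1)$ valid in Lemma 4 for every $k\le K$, and such that the windows $W_k:=[\lambda_k-\rho_0,\lambda_k]$ are disjoint.

Let $\mathcal E$ be the event $\max_t\|\boldsymbol\omega_t\|_\infty\le s$. For small $\bar s$, all the noise bounds in Lemmas 1 and 4 hold on $\mathcal E$. On this event, $y_t\in I_K$ for all $t$, and the two half-lines defining $I_{k-1}$ are invariant once $\mu_t\le\lambda_k$. In particular, bounded $T$ is covered by enlarging $C$.

For large $T$, the rate passes through $W_K,\dots,W_1$ in this order and spends at least $cT$ steps in each. Let $t'\le t<t''$ be the steps spent in $W_k$.

Suppose that $\mathcal E$ holds, $y_{t'}\in I_k$, and $y_{t''}\notin I_{k-1}$. By invariance, $y_{t'+1},\dots,y_{t''}$ all lie in $[r_{k-1},r_k]$ or all lie in its mirror image. By Lemma 4, $y_{t'+1}$ then belongs to a set of measure at most $Ce^{-cT}$, determined by $\xi_{t'+1},\dots,\xi_{t''-1}$. Given these variables and $y_{t'}$, the point $y_{t'+1}$ has density at most $CB$ by (A1). Therefore
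$$\mathbb P(\mathcal E,\ y_{t'}\in I_k,\ y_{t''}\notin I_{k-1})\le CBe^{-cT}.$$

Sum over $k$ and over the coordinates. On $\mathcal E$, outside an event of probability $CBDe^{-cT}$, every coordinate stays in $I_0$ after the window $W_1$. The rates $\mu_t\le\frac12$ have sum at least $cT$, so Lemma 2 completes the proof. ∎

## C. Proof of Theorem 2

Write (1) as $y_{t+1}=F_{\mu_t}(y_t)+g_t$, with independent centered Gaussian $g_t$. Put $\bar\mu:=40\pi^2\bar\eta$.

### Proof of (i)

Call an interval of time steps *short* if its rates have sum at most $10$. Set $\gamma:=1-\bar\mu/\mu^\star$ and $\chi:=\gamma e^{-20}/4$.

*Step 1: small noise cannot cross the barrier.* Suppose that $y_{t_0}\ge2\pi$, and that $|\sum_{t\in E}g_t|\le\chi$ for every short $E\subset[t_0,T-1]$. We show that $y_T>m_0$.

Let $u=y-m_0>0$. We have $h(y)\le u/\mu^\star$ by definition. For $u\le1$ we also have $h(y)\le-u/2$, since $h'\le-\frac12$ on $[m_0,m_0+1]$. Thus an exact step at rate $\mu\le\bar\mu$ sends $u$ to at least $\min\{\gamma,(1+\mu/2)u\}$.

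As $\bar\mu<5$, we can split $[t_0,T-1]$ into short blocks, all but the last having total rate at least $5$. From $u\ge\gamma/2$, exact steps end such a block with $u\ge\gamma$, and end the last block with $u\ge\gamma/2$.

Since $|h'|\le2$, the discrete Gronwall inequality bounds the effect of the noise within one block by $\chi e^{20}=\gamma/4$. Induction over the blocks proves the claim. The mirror statement holds for $y_{t_0}\le-2\pi$.

*Step 2: each coordinate fails with polynomial probability.* Let $\nu:=\chi^2/(2\log(4T^2))$. Call a short interval $E$ *noisy* if $\sum_{t\in E}\operatorname{Var}g_t>\nu$. If $[t_0,T-1]$ contains no noisy interval, the noise condition of Step 1 fails with probability at most $2T^2e^{-\chi^2/(2\nu)}=\frac12$. In that case,
$$\mathbb P(|y_T|>m_0)\ge\tfrac12\,\mathbb P(|y_{t_0}|\ge2\pi).\tag{4}$$

If there is no noisy interval at all, take $t_0=0$. The right side of (4) then exceeds $\frac13$.

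Otherwise, choose a noisy interval $[t_1,t_2]$ with $t_1$ maximal, and take $t_0=t_2+1$. Unrolling $y_{t+1}=(1-\alpha\mu_t)y_t-\mu_t\sin y_t+g_t$ gives
$$y_{t_0}=\Pi\,y_{t_1}+Z+R,\qquad\Pi>0,\quad|R|\le10.$$
Here $Z$ is a sum of $g_{t_1},\dots,g_{t_2}$ with deterministic weights in $[1-10\alpha,1]$. It is centered Gaussian, independent of $y_{t_1}$, and has variance at least $\nu/4$.

With probability at least $\mathbb P(\mathcal N(0,1)\ge34/\sqrt\nu)\ge(2T)^{-C}$, we have $|Z|\ge17$ and $Zy_{t_1}\ge0$. This implies $|y_{t_0}|\ge2\pi$. In both cases, (4) gives $\mathbb P(|y_T|>m_0)\ge(2T)^{-C}$.

*Step 3: all coordinates must succeed.* The inequality $f(\boldsymbol x)\le\frac12$ forces $\|\boldsymbol x\|_\infty<\frac12$. The coordinates are independent, and Step 2 applies to every positive horizon up to $T$. The initial point satisfies the same bound. Hence
$$\mathbb P\Bigl(\min_{t\le T}f(\boldsymbol x_t)\le\tfrac12\Bigr)\le(T+1)\exp\bigl(-D(2T)^{-C}\bigr).$$
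This tends to zero when $T\le D^{1/(2C)}$. ∎

### Proof of (ii)

Fix $\lambda\in(\mu^\star,\min\{\bar\mu,4.42\}]$. For $0\le k\le5$, put $r_k:=(2k+1)\pi$ and $I_k:=[-r_k,r_k]$. Since $V<\pi$ at rate $4.42$, Lemma 1 applies to every $(4.42,r_k)$. The corresponding half-lines are therefore invariant under exact steps at rate $\lambda$, and under steps at rate $\frac12$ with $|g_t|\le\bar g$ for some fixed $\bar g>0$.

For $1\le k\le5$, the zeros of $h$ in $[r_{k-1},r_k]$ are $m_{k-1}$ and a local minimizer $y^*=2\pi k+z^*$, where $-0.17<z^*<0$.

*Step 1: a fixed fraction of every small neighborhood of $y^*$ escapes.* Work at rate $\lambda$. For $|z|\le\theta$, concavity shows that the mean of $\cos$ between $z^*$ and $z$ is at least $\frac12\cos z^*>0.49$. Thus
$$|G(z)-z^*|\ge(0.49\lambda-1)|z-z^*|\ge1.1|z-z^*|.$$
Every neighborhood of $z^*$ therefore has an image containing $\theta$ or $-\theta$. In the second case, the next image contains $[z^*,v_k]$, and hence $\theta$, because $v_k>2$.

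Since $\lambda>\mu^\star$, (3) gives $w_k\le w_1<-\pi+\phi_0\le-\pi+\phi_{k-1}$. So the orbit of $2\pi k+\theta$ enters the interior of $I_{k-1}$.

Fix a symmetric neighborhood of $y^*$ on which $|F_\lambda'|\ge2$. It contains an interval that enters $I_{k-1}$ in a bounded number of steps. Pull this interval back by the local inverse of $F_\lambda$. By bounded distortion, for every small $\varsigma$, the interval $[y^*-\varsigma,y^*+\varsigma]$ contains an interval of length $c\varsigma$ that enters $I_{k-1}$ within $C\log(1/\varsigma)$ steps.

*Step 2: the schedule.* A *kick* is one step at rate $\frac12$ with $g_t\sim\mathcal N(0,\varsigma^2)$, where $2\varsigma\le\bar g$. Let $n=\lceil C\log(1/\varsigma)\rceil$ with $C$ large. A *round* consists of a kick, $n$ exact steps at rate $\frac12$, another kick, and $n$ exact steps at rate $\lambda$. For the analysis, replace $g_t$ by zero whenever $|g_t|>\bar g$.

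Suppose that a round starts in $[r_{k-1},r_k]$. With probability at least $c$, the first kick ends at distance at least $\varsigma$ from $m_{k-1}$. The map $F_{1/2}$ is increasing, with derivative greater than one at $m_{k-1}$ and less than one at $y^*$. So the next $n$ steps end in $I_{k-1}$ or within $\varsigma$ of $y^*$.

In the latter case, the second kick has density at least $c/\varsigma$ on $[y^*-\varsigma,y^*+\varsigma]$. By Step 1, the round ends in $I_{k-1}$ with probability bounded below independently of $\varsigma$. Negative starting points are symmetric.

After $\mathcal O(\log D)$ rounds, all coordinates are thus in $I_0$ with probability at least $\frac34$. With $\varsigma=c/\sqrt{\log D}$, the probability that any $g_t$ was replaced is at most $\frac14$, and $n=\mathcal O(\log\log D)$. By Lemma 2, a further $\mathcal O(\log D)$ exact steps at rate $\frac12$ give $f\le\frac12$. ∎

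## D. Proof of Theorem 3

Here $\alpha$ is sufficiently small, and constants do not depend on $A$ or $k$.

### The windows

Consider indices with $2\pi\alpha k\le1-2/\mu_0$. For these, $m_k$ exists, $\cos\phi_k\ge c$, and $\phi_k-\phi_{k-1}\le C\alpha$. Define the gap
$$\Gamma_k(\mu):=\pi+\phi_k-v_k(\mu).$$
For $\mu\in[4.5,\mu_0]$,
$$28\alpha\le d\le\Gamma_k-\Gamma_{k-1}\le C\alpha.\tag{5}$$

Let $K$ be the least index with $\Gamma_K(\mu_0)\ge10\alpha$. It exists in the range considered, because $v_k(\mu_0)\le\mu_0(1-2\pi\alpha k)\le3$ once $2\pi\alpha k\ge1-3/\mu_0$. Thus $K\le\pi A$. Also $K>5$, since $V>3.5$ at rate $\mu_0$.

For $1\le k\le K$, put
$$W_k:=\{\mu\in[4.5,\mu_0]:10\alpha\le\Gamma_{k-1}(\mu)\le20\alpha\}.$$
We have $\Gamma_{k-1}(4.5)>0.05$ and $\Gamma_{k-1}(\mu_0)<10\alpha$. Moreover,
$$v_j'(\mu)=-h(2\pi j-\theta)=(v_j+\theta)/\mu$$
lies in $(0,2]$ wherever $v_j\ge0$. So $W_k$ is an interval of length at least $5\alpha$. By (5), $W_{k+1}$ lies to its right.

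Set $r_k:=m_k-\alpha$ and $I_k:=[-r_k,r_k]$. Convexity gives $h(r_k)\ge\alpha(\cos\phi_k-\alpha)$. Hence Lemma 1 applies with $\Delta\ge c\alpha$ to $(\mu_0,r_K)$, and to both $(\lambda,r_{k-1})$ and $(\lambda,r_k)$ for $\lambda\in W_k$. This $c$ depends only on $\mu_0$. Since $|\xi_t|\le2\pi\alpha s$, we can fix $s\le1/30$ so small that the noise bound of Lemma 1 always holds. Put $\kappa:=\pi\alpha s<\alpha$.

### A short exit path

**Lemma 5.** *Let $\lambda\in W_k$ and $\bar y_0\in[r_{k-1},r_k]$. There are $\bar y_1,\dots,\bar y_n$, with $n\le C\log A$, such that $|\bar y_{t+1}-F_\lambda(\bar y_t)|\le\kappa$ and $\bar y_n\le m_{k-1}-2\alpha$.*

*Proof.* Use local coordinates. Write $[z_-,z_+]$ for the well, and put $v=v_k$, $w=w_k$, and $\phi=\phi_{k-1}$. Then $0<z_+-v\le C\alpha$ and $z_+-z_-\le6.3$.

We have $(2k-1)d=2\lambda(\sin\phi-\alpha\phi)\ge5\phi$ and $\Gamma_{k-1}\le\frac57d$. Therefore
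$$z_--w=2\phi+(2k-1)d-\Gamma_{k-1}\ge\max\{8\alpha,3\phi\}.\tag{6}$$

*Step 1: an expanding metric.* Let $q(z):=(z_+-z)(z-z_-)$. We claim that there is $c_1>0$ such that, whenever $z$ and $G(z)$ lie in the well,
$$G'(z)^2q(z)\ge(1+c_1)\,(v-G(z))\,(G(z)-z_-).\tag{7}$$

First let $z\in[0,\pi]$. We have $G'(z)=\lambda(\cos\theta-\cos z)$ and $\sin\theta\ge0.96$. Concavity of $\sin$ gives $|G'(z)|\ge0.48\lambda|z-\theta|$. Monotonicity of $G'$ gives $G(z)-w\le|z-\theta||G'(z)|$. Hence
$$G'(z)^2\ge0.48\lambda\,(G(z)-w).$$
Next, $z_+-G(z)\le(1+\lambda)(z_+-z)$. By (6) and $0<\phi<\pi/2$,
$$(z-z_-)(G(z)-w)\ge(\pi-\phi)\Bigl(1+\frac{3\phi}{6.3}\Bigr)(G(z)-z_-)\ge2.7\,(G(z)-z_-).$$
Since $0.48\cdot2.7\,\lambda/(1+\lambda)>1.05$ and $v<z_+$, these bounds give (7).

For $z\in[z_-,0]$, the symmetric argument gives $G'(z)^2\ge0.48\lambda(v-G(z))$. Combine this with $G(z)-z_-\le(1+\lambda)(z-z_-)$ and $z_+-z\ge\pi$.

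For $z\in[\pi,z_+]$, the derivative $G'$ decreases to $G'(z_+)\ge1+c$. Thus $z_+-G(z)\le G'(z)(z_+-z)$. Also $G(z)\le z$, so $G'(z)^2q(z)\ge G'(z)\,q(G(z))$. This proves (7).

*Step 2: the reachable set becomes large.* Let $R_0$ consist of the starting point, and define the intervals $R_{t+1}:=G(R_t)+[-\kappa,\kappa]$. They lie below $z_+$ by Lemma 1. We must show that one of them meets $(-\infty,z_--2\alpha]$ within $C\log A$ steps, so consider the times before this happens.

Fix a large constant $H$. If $R_t$ and $R_{t+1}$ lie in $[z_-+H\alpha,z_+-H\alpha]$, then (7) and $z_+-v\le C\alpha$ give
$$G'(z)^2q(z)\ge(1+c_1/2)\,q(G(z))\qquad(z\in R_t).$$
So $G$ is injective on $R_t$ and increases its length in the metric $|dz|/\sqrt{q(z)}$ by a fixed factor. In this metric the well has length $\pi$, and a subinterval of ordinary length $2\kappa$ has length at least $c\kappa$.

Thus some $R_t$ with $1\le t\le C\log A$ comes within $H\alpha$ of an end of the well. It then contains an interval of length $\kappa$ within $(H+1)\alpha$ of that end.

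On a fixed neighborhood of either end, $G'\ge1+c$ and $|G''|\le\mu_0$. The $(H+1)\alpha$-neighborhood of the end therefore expands to a fixed size in $C\log A$ steps, with bounded distortion. Since $\kappa/\alpha$ is constant, some $R_t$ with $t\le C\log A$ has length at least $\rho$, where $\rho>0$ is independent of $A$ and $k$.

*Step 3: a large interval exits.* We claim that there is a constant $n_2$ such that, for small $\alpha$, no interval of length $\rho$ stays inside $(z_--2\alpha,z_+)$ for $n_2$ iterations of $G$. This will finish the proof.

Otherwise, take counterexamples with $\alpha\to0$ and $n_2\to\infty$. By (6), their images avoid $\theta$, except possibly the last. A subsequence converges to a map
$$G(z)=z-\lambda(\sin z+\sin\phi),\qquad z_\pm=\pm\pi+\phi,\qquad v=z_+,$$
and an interval $J$ of length $\rho$. All images of $J$ lie in $[z_-,z_+]$, and none has $\theta$ in its interior.

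Inequality (7) passes to the limit, where it says that $G$ uniformly expands the metric $|dz|/\sqrt q$. As the well has finite length, $G$ cannot be injective on every image of $J$. Some image therefore contains $-\theta$, and the next one has the form $[z,z_+]$ with $\theta\le z<z_+$.

All later images are $[G^j(z),z_+]$, with $G^j(z)\ge\theta$. But $G(z')<z'$ on $[\theta,z_+)$. So $G^j(z)$ decreases to a fixed point in that interval, and there is none. ∎

### Proof of the theorem

The schedule is Lipschitz in $t/T$ while $\mu_t\ge4.5$. It therefore spends at least $c\alpha T$ steps in each of $W_K,\dots,W_1$. Divide the steps in $W_k$ into blocks of $n=\lceil C\log A\rceil$ steps, with $C$ as in Lemma 5.

Suppose that a block starts at rate $\lambda$ with the coordinate in $[r_{k-1},r_k]$. Condition on the past, count time from the start of the block, and take the path $\bar y_t$ from Lemma 5. For $T\ge A^2$, throughout the block we have $|F_{\mu_t}-F_\lambda|\le Cn/T\le\kappa/2$ on $I_K$. By (A3), the term $\boldsymbol e_t$ moves $y_{t+1}$ by at most $\kappa/2$. The term $\boldsymbol u_t$ adds a fresh uniform variable on $[-\mu_t\kappa,\mu_t\kappa]\supset[-4\kappa,4\kappa]$.

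Let $L:=1+\mu_0$, which is a Lipschitz constant for $F_\lambda$. If $|y_t-\bar y_t|\le\kappa/L$, then the conditional mean of $y_{t+1}$ is within $3\kappa$ of $\bar y_{t+1}$. Hence $|y_{t+1}-\bar y_{t+1}|\le\kappa/L$ with conditional probability at least $1/(L\mu_0)$.

With probability at least $(L\mu_0)^{-n}\ge A^{-C}$, the coordinate thus follows the whole path and enters $I_{k-1}$. It stays there by Lemma 1. Negative coordinates are symmetric.

Multiply these conditional bounds over the blocks, and take a union bound over the windows and coordinates. After $W_1$, every coordinate is in $I_0$, except with probability at most $\pi AD\exp(-TA^{-C})$. This is at most $\zeta$ when the exponent in the theorem is large enough.

Finally, apply Lemma 2 with $\varrho=h(r_0)/r_0\ge\alpha/4$ and $\bar\xi=2\pi\alpha s$. It gives
$$|y_T|\le8\pi s+4e^{-c\alpha T}\le1,$$
so $\|\boldsymbol x_T\|_\infty\le1/(2\pi)<\frac14$. ∎
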